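# Learning Disjunctions of Predicates by Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal F$ be a finite set of predicates and let $\mathcal F_\vee$ be the class of their disjunctions. Bshouty, Drachsler-Cohen, Vechev and Yahav proved that their algorithm SPEX identifies any member of $\mathcal F_\vee$ using at most $|\mathcal F|$ times the optimal number of membership queries. We give a short proof of their upper and lower bounds that does not use the lattice operations of the class. The learner queries points that satisfy a minimal nonempty set of the remaining predicates, and it deletes that set when the answer is negative. This description also gives short proofs of the polynomial running times for halfspaces in a fixed dimension and for variable inequalities.

## 1 Introduction

In exact learning with membership queries (Angluin, 1988), a learner identifies an unknown function by asking for its values at chosen points. Motivated by program synthesis, Bshouty et al. (2017) studied the case where the function is a disjunction of predicates from a known set $\mathcal F$. The predicates may depend on one another in any way, so it may be impossible to test them one at a time. Their algorithm, SPEX, is nevertheless optimal up to a factor of $|\mathcal F|$.

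Their analysis follows SPEX down the Hasse diagram of the class. It rests on ten lemmas, which treat representatives, common ascendants, common descendants, witnesses, and an invariant of the recursion. Four more lemmas explain how to compute the next step down the diagram.

We work instead with the set of remaining predicates that a point satisfies, which we call its *trace*. A negative answer rules out the whole trace. Positive answers on all minimal nonempty traces show that the current hypothesis is correct. Conversely, no learner can confirm that hypothesis without testing each of these traces. These three observations prove the factor $|\mathcal F|$ with no reference to the diagram. One further lemma shows that the procedure is SPEX in different notation, which gives the original theorem in full.

Section 2 states the theorem, Section 3 defines traces, and Section 4 gives the proof, which uses no outside result. Sections 5 and 6 treat halfspaces and variable inequalities. Section 7 discusses earlier work.

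## 2 The Model and Class

Fix a set $\mathcal F$ of $n$ predicates $f:X\to\{0,1\}$, where $X$ may be infinite. For $S\subseteq\mathcal F$, write $\vee S$ for the disjunction of its members, with $\vee\emptyset=0$. Put $\mathcal F_\vee=\{\vee S\mid S\subseteq\mathcal F\}$. This is a set of functions, so equivalent formulas are counted once.

A learner is a deterministic algorithm that knows $\mathcal F$, asks for values of a target $F\in\mathcal F_\vee$, and must output $F$. The smallest worst-case number of queries of any learner is $\mathrm{OPT}=\mathrm{OPT}(\mathcal F_\vee)$.

**Notations.** The following terms, from Bshouty et al. (2017), are needed to state their theorem. They do not enter the proof until Section 4.2. Let $G\in\mathcal F_\vee$.

- $G$ is represented by the set $S(G)=\{f\in\mathcal F\mid f\Rightarrow G\}$. Its disjunction is $G$, so $H\Rightarrow G$ if and only if $S(H)\subseteq S(G)$.
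- An *immediate descendant* of $G$ is a maximal element, under implication, of $\{H\in\mathcal F_\vee\mid H\Rightarrow G,\ H\ne G\}$. These form the set $\mathrm{De}(G)$. We put $D=\max_G|\mathrm{De}(G)|$.
- A *witness* for $G'\in\mathrm{De}(G)$ is a point at which $G'$ and $G$ differ.

**SPEX.** The algorithm starts with the candidate $G=\vee\mathcal F$ and an empty list $T$. In each round it goes through all $G'\in\mathrm{De}(G)$. It skips $G'$ if $S(G')$ is contained in a member of $T$. Otherwise it queries a witness for $G'$, and adds $S(G')$ to $T$ if the answer is $1$.

If no answer in the round is $0$, it outputs $G$. Otherwise it intersects the sets $S(G')$ whose witnesses were answered $0$, and the disjunction of this intersection is the next candidate.

**Main Theorem** (Bshouty et al., 2017, Sections 4 and 4.1).

1. *SPEX outputs the target after at most $nD$ queries. If the immediate descendants of any candidate, with their witnesses, can be found in time $t$, then it takes time $tn$.*
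2. *$\mathrm{OPT}\ge\max(\log_2|\mathcal F_\vee|,\,D)$.*

*In particular, SPEX asks at most $n\cdot\mathrm{OPT}$ queries.*

As in the original analysis, the bound $tn$ counts the time spent finding descendants and witnesses, and does not charge for operations on the stored sets.

## 3 Definitions and Preliminary Results

In this section, we describe where a disjunction changes when some of its predicates are dropped.

Let $S\subseteq\mathcal F$. The *trace* of a point $x\in X$ on $S$ is
$$S_x=\{f\in S\mid f(x)=1\}.$$
A *block* of $S$ is an inclusion-minimal nonempty trace. Since $S$ is finite, every nonempty trace contains a block. Distinct blocks may overlap.

For example, let $S$ consist of the predicates $f=[x\le2]$, $g=[x\ge1]$ and $h=[x\ge2]$ on the real line. The traces are $\{f\}$, $\{f,g\}$, $\{f,g,h\}$ and $\{g,h\}$. The blocks are $\{f\}$ and $\{g,h\}$.

**Lemma 1.** *Let $S\subseteq\mathcal F$.*

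1. *For $R\subseteq S$, we have $\vee R=\vee S$ if and only if $R$ meets every block of $S$.*
2. *For a block $B$, the functions $\vee(S\setminus B)$ and $\vee S$ differ exactly at the points with trace $B$.*

**Proof.** The functions $\vee R$ and $\vee S$ differ at $x$ if and only if $S_x$ is nonempty and disjoint from $R$. Such a trace exists if and only if such a block exists, which gives item 1. For $R=S\setminus B$ the condition reads $\emptyset\ne S_x\subseteq B$, and by minimality this means $S_x=B$. ∎

## 4 The Algorithm

In this section, we analyze the following algorithm and then identify it with SPEX. A *round* is one pass through its loop.

> **Algorithm BLOCKS**
>
> 1. Set $S\gets\mathcal F$.
> 2. While $S\ne\emptyset$:
>    - For each block $B$ of $S$, query one point with trace $B$.
>    - If no answer is $0$, leave the loop.
>    - Delete from $S$ the union of the blocks that were answered $0$.
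> 3. Output $\vee S$.

**Theorem 2.** *BLOCKS outputs the target after at most $n$ rounds.*

**Proof.** Each round starts with a nonempty $S$ and either stops or shrinks it, so there are at most $n$ rounds.

Write the target as $F=\vee R$. A deleted predicate is true at a point where $F$ is false, so it is not in $R$. Hence $R\subseteq S$ throughout, and a block is answered $1$ exactly when it meets $R$. At the end, every block of $S$ has been answered $1$ (the empty set has no blocks). Lemma 1(1) gives $\vee S=F$. ∎

### 4.1 Lower Bound

We next show that a round costs at most $\mathrm{OPT}$ queries.

**Theorem 3.** *Every $S\subseteq\mathcal F$ has at most $\mathrm{OPT}$ blocks. In particular, BLOCKS asks at most $n\cdot\mathrm{OPT}$ queries.*

**Proof.** Run any learner on the target $\vee S$. For each block $B$, it must query a point with trace $B$. Otherwise, by Lemma 1(2), it would receive the same answers from the different target $\vee(S\setminus B)$. A point has only one trace, so these queries are distinct. ∎

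### 4.2 Blocks and Immediate Descendants

It remains to express these two theorems in the terms of Section 2.

**Lemma 4.** *Let $G\in\mathcal F_\vee$ and $S=S(G)$. The sets $S(G')$ with $G'\in\mathrm{De}(G)$ are exactly the sets $S\setminus B$ with $B$ a block of $S$. The witnesses for $G'$ are the points whose trace is the corresponding block.*

**Proof.** Consider the sets $R\subseteq S$ with $\vee R\ne G$. By Lemma 1(1), these are the sets that miss some block, so the maximal ones are the complements of the blocks.

Each such $R$ lies in $S(\vee R)$, which is a subset of $S$ with the same disjunction. Hence the maximal ones are also the maximal sets of the form $S(H)$ with $H\Rightarrow G$ and $H\ne G$. These are the sets $S(G')$ with $G'\in\mathrm{De}(G)$. The statement about witnesses is Lemma 1(2). ∎

**Proof of the Main Theorem.** At the start of a round of BLOCKS, $S$ consists of all predicates that vanish on the points answered $0$ so far. A predicate that implies $\vee S$ also vanishes on these points. Thus $S=S(G)$ for $G=\vee S$. By Lemma 4, the round queries one witness for each $G'\in\mathrm{De}(G)$, and deleting a block $B$ is the same as intersecting with $S(G')=S\setminus B$. This is a round of SPEX without the skips.

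A skipped query would have been answered $1$. Indeed, if $S(G')\subseteq S(H)\in T$, then the witness queried for $H$ has $F=1$ and $H=0$. So $F=\vee R$ does not imply $G'=\vee(S\setminus B)$. Since $R\subseteq S$, it follows that $R$ meets $B$.

The two algorithms therefore have the same candidates and the same output. Each round costs at most $D$ queries and time $t$, and there is nothing to find when $S=\emptyset$. Item 1 now follows from Theorem 2.

Theorem 3 and Lemma 4 give $D\le\mathrm{OPT}$. Distinct targets produce distinct sequences of answers, so $|\mathcal F_\vee|\le2^{\mathrm{OPT}}$. This proves item 2. ∎

### 4.3 Critical Points

Following Bshouty et al. (2017), call a finite set $C\subseteq X$ *critical* if every truth pattern $(f(x))_{f\in\mathcal F}$ that occurs on $X$ also occurs on $C$.

**Lemma 5.** *Given a critical set $C$ and the values of the predicates on it, BLOCKS and SPEX run in time polynomial in $n$ and $|C|$.*

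**Proof.** Every trace on $S$ is the trace of a point of $C$. Comparing these traces in pairs finds all blocks, with a point for each, in time $O(n|C|^2)$. There are at most $n$ rounds, and the list $T$ has at most $n|C|$ members. ∎

## 5 Halfspaces in a Constant Dimension

In this section, $\mathcal F$ consists of $n$ halfspaces $[a\cdot x\ge b]$ in $\mathbb R^d$ with rational coefficients. We build a critical set one predicate at a time, as Bshouty et al. (2017) do, and apply Lemma 5.

**Theorem 6.** *SPEX learns $\mathcal F_\vee$ with at most $n\cdot\mathrm{OPT}$ queries, in time $(n+1)^{O(d)}$ times a polynomial in the input length.*

**Proof.** Choose one point for each truth pattern. Lowering all thresholds $b$ by a small enough amount preserves the patterns of these points and leaves none of them on a boundary. They then lie in distinct open cells of an arrangement of at most $n$ hyperplanes. Such an arrangement has at most $\sum_{i\le d}\binom ni\le(n+1)^d$ cells (Buck, 1943), which bounds the number of patterns.

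To find a point for each pattern, add the halfspaces one by one and test both extensions of every pattern found so far. In each test, replace every strict inequality $a\cdot x<b$ by $a\cdot x+\varepsilon\le b$, and maximize $\varepsilon$ subject to $\varepsilon\le1$. The pattern occurs exactly when this linear program is feasible with a positive optimum. There are at most $2n(n+1)^d$ programs, and each can be solved in polynomial time (Khachiyan, 1979). Lemma 5 and the Main Theorem complete the proof. ∎

## 6 Duality and Variable Inequalities

In this section, the target is a conjunction of predicates $[x_i>x_j]$ on $\mathbb R^k$, where $(i,j)$ ranges over the arc set $I$ of a loopless directed graph on $\{1,\dots,k\}$. Negating the answers turns it into a disjunction of the predicates $[x_i\le x_j]$ and leaves $\mathrm{OPT}$ unchanged. We run SPEX on this disjunction and identify predicates with arcs, so that
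$$S_x=\{(i,j)\in S\mid x_i\le x_j\}.$$
An arc set is acyclic if and only if some $x$ strictly decreases along all its arcs. Topological sorting finds such an $x$ in linear time.

### 6.1 Acyclic Sets

Call an arc $e=(i,j)$ of an acyclic set $S$ *essential* if $S\setminus\{e\}$ has no path from $i$ to $j$.

**Lemma 7.** *If $S$ is acyclic, its blocks are the singletons $\{e\}$ with $e$ essential. A point for each block can be found in linear time.*

**Proof.** Let $e=(i,j)$ be essential. Then $S\setminus\{e\}$ has no path between $i$ and $j$ in either direction, so it stays acyclic when these vertices are merged. Sorting the merged graph gives a point $x$ with $x_i=x_j$ and $S_x=\{e\}$.

It remains to show that every nonempty trace contains an essential arc. Let $(i,j)\in S_x$ and take a longest path from $i$ to $j$ in $S$. All its arcs are essential, since any other arc could be replaced by a longer path. As $x_i\le x_j$, one of its arcs lies in $S_x$. ∎

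**Theorem 8.** *If $I$ is acyclic, SPEX runs in polynomial time and asks at most $|I|$ queries.*

**Proof.** By Lemma 7, each round needs only reachability tests and topological sorts, and each query concerns a single arc $e$. If the answer is $0$, then $e$ is deleted. If it is $1$, then $S\setminus\{e\}$ enters $T$. Since $S$ only shrinks, the block $\{e\}$ is then skipped in all later rounds. So each arc is queried at most once. ∎

### 6.2 Cyclic Sets

For cyclic $I$, Bshouty et al. (2017) reduce efficient learning to listing the maximal acyclic subsets of $I$, a problem they describe as open. The complements of these subsets are the minimal *feedback arc sets*, that is, the minimal sets of arcs whose removal leaves no cycle. Schwikowski and Speckenmeyer (2002) list all of these with delay $O(k|I|(k+|I|))$. With their algorithm, the result becomes unconditional.

**Theorem 9.** *If $I$ is cyclic, SPEX asks at most $\mathrm{OPT}+|I|$ queries and runs in time polynomial in $\mathrm{OPT}$ and $k$.*

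**Proof.** Every trace $I_x$ is a feedback arc set, and hence nonempty, because $x$ strictly decreases along all other arcs. Conversely, if $B$ is a feedback arc set, sorting $I\setminus B$ gives a point $x$ with $I_x\subseteq B$. So the blocks of $I$ are the minimal feedback arc sets, and sorting provides a point for each.

By Theorem 3 there are at most $\mathrm{OPT}$ of them, so the listing algorithm carries out the first round within the stated time. That round either stops or deletes a feedback arc set. In the second case $S$ becomes acyclic, and the proof of Theorem 8 applies to the remaining rounds. ∎

## 7 Related Work

**Disjunctions of predicates.** The closest work is that of Bshouty et al. (2017). SPEX, the Main Theorem, Theorems 6 and 8, and the reduction behind Theorem 9 are theirs. Lemma 7 restates their description of descendants in the acyclic case and uses their construction of witnesses by merging vertices. The content of Lemma 4 is also implicit in their paper: their Section 3.3 determines which predicates a witness satisfies, and the sets $Z(G,x)$ of their Section 4.2 are complements of traces.

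The simplification comes from starting with the minimal traces. Their correctness proof locates the target below a greatest common descendant, using a formula for that descendant. Here it is enough that no predicate of the target is ever deleted. Their lower bound uses a formula for the lowest common ascendant to show that two immediate descendants cannot share a witness. Here it is enough that a point has one trace. Finally, on a critical set, their two procedures for generating descendants are replaced by keeping the minimal sets in a list.

**General query algorithms.** The greedy method of Arkin et al. (1998) is optimal within a factor of $\lceil\log_2|\mathcal F_\vee|\rceil\le n$. Bshouty and Makhoul (2018) bound the extended teaching dimension of $\mathcal F_\vee$ by the degree of its Hasse diagram, using the formula for common ascendants mentioned above. They then apply the algorithm of Moshkov (1982) and Hegedüs (1995), which gives a better factor when the degree is small. Both approaches work with the whole class, which may have $2^n$ members, and neither analyzes SPEX.

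**Elimination and teaching.** The ingredients of our proof are classical. Deleting the predicates that contradict an example is the elimination rule of Valiant (1984). Theorem 3 is a teaching-set lower bound in the sense of Goldman and Kearns (1995). Passing to the minimal members of a family without changing its hitting sets is standard in the theory of clutters (Edmonds and Fulkerson, 1970).

## 8 Conclusion

We have shown that SPEX is the elimination algorithm, run on the points with minimal nonempty trace. Every round except the last removes a predicate, and a round asks only about traces that every learner must test to confirm the current hypothesis. These two facts account for the two factors in the bound $|\mathcal F|\cdot\mathrm{OPT}$.
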